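# Ranking with submodular functions below factor two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In maximum submodular ranking (MSR), one sequence of items serves many demands, and each demand values the items it sees through a submodular function. Zhang, Tatti and Gionis introduced two extensions of this problem. In the first, each demand is available only in its own set of slots. In the second, the ranked items must be independent in a matroid. They reduced both to subset selection under two matroids, which gives the approximation ratio $2+\varepsilon$. We ask whether this reduction hides an easier problem, and we show that in both cases it does. For arbitrary availability we give a polynomial-time $1.896$-approximation. The algorithm rotates items among a few slots while gradually sharpening a smoothed objective. Its analysis rests on a fact that the reduction discards: an item that moves between two slots of the same demand is not lost to that demand. For prefix budgets and one matroid we obtain the optimal ratio $e/(e-1)+\varepsilon$.

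## 1 Introduction

Submodular functions are the standard model for utilities with diminishing returns. Most algorithms for them choose a set. In many applications, however, the chosen items must also be arranged, and different users see different parts of the arrangement. A reader of search results sees a prefix of the list. A visitor to a film festival sees the screenings on the evenings when she is free.

Zhang, Tatti and Gionis [16, 17] model such tasks as follows. Distinct items are placed in slots $1,\dots,n$. Demand $i$ has a set $R_i$ of slots and a non-decreasing submodular function $f_i$, which is applied to the items placed in $R_i$. The goal is to maximize the total utility. When every $R_i$ is a prefix, this is the MSR problem. With arbitrary sets it is *MSR with availability* (MSRA). Requiring the ranked items of MSR to be independent in a matroid, for instance to limit the share of each group, gives the problem MSR1.

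The main offline tool of [17] is a reduction in which a ranking becomes a set of item–slot pairs. The objective is submodular on these pairs, and feasibility becomes the intersection of two matroids. Local search [7, 13] then yields a $(2+\varepsilon)$-approximation for MSRA and for MSR1.

The reduction treats the objective as an arbitrary submodular function of pairs. The actual objective is more special: a demand cares which items fall in its slots, but not which item falls in which slot. This suggests the following question.

> Is ranking easier than the two-matroid problem to which it reduces? In particular, can this indifference be used to get well below the factor 2?

To see how it might help, consider a local move that sends a chain of items to their optimal slots. The move displaces one item and leaves one slot empty. An analysis for general matchings writes both off. In a ranking we can put the displaced item in the empty slot, and every demand that owns both its old and its new slot keeps it. This saving arises when a move touches the same demand twice, which is also when removing several items together can cost more than their separate marginal values. We choose the lengths of the chains so that the saving pays for the extra cost.

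This paper makes the following contributions (see Table 1).

- We give a $1.896$-approximation for MSRA, with no assumption on the sets $R_i$.
- We show that moves on at most four slots already give the ratio $1.982$.
- We give an $(e/(e-1)+\varepsilon)$-approximation for MSR1, which is optimal.

**Table 1.** Polynomial-time approximation ratios. The lower bound is $e/(e-1)\approx1.582$ in every row [6, 14].

| Problem | Previous | This paper |
|---|---|---|
| MSR | $e/(e-1)$ [1] | – |
| MSRA | $2+\varepsilon$ [17] | $1.896$ (Theorem 4.1) |
| MSR1 | $2+\varepsilon$ [17] | $e/(e-1)+\varepsilon$ (Theorem 5.1) |

Section 2 reviews earlier work and Section 3 defines the problems. Sections 4 and 5 treat MSRA and MSR1, and Section 6 concludes. Two routine proofs are in the appendix.

## 2 Related work

**Submodular ranking.** Zhang et al. [16] proved that greedy is a 2-approximation for MSR, and Kleinberg et al. [12] studied the wider class of ordered-submodular objectives. Asadpour et al. [1] obtained $e/(e-1)$ for sums of submodular functions of prefixes, by a reduction to a single matroid. Their argument relies on moving items toward the front of the list and on there being no other constraint, so it covers neither MSRA nor MSR1. Minimizing the cover time of the functions is a different problem [2].

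**Matchings and two matroids.** The ratio $2+\varepsilon$ is due to Lee et al. [13] for two matroids and to Feldman et al. [7] for matchings. To our knowledge it is the best published polynomial-time ratio for either constraint; see also [4, 11]. The recent improvements for $p$ matroids [8, 15] concern large $p$. A fixed-parameter algorithm attains $e/(e-1)+\varepsilon$ for matroid intersections, in time exponential in the size of the solution [18].

**Smoothed objectives.** Local search on an auxiliary objective goes back, for monotone submodular functions, to Filmus and Ward [9]. We take from Ganz Rozenman et al. [10] the idea of evaluating an integral solution after keeping each element with probability $s$, and letting $s$ grow to 1. They use it for one matroid, where an exchange removes a single element. Exchanges along long alternating paths come from [7, 13], and Lemma 4.2(a) is that analysis applied to the smoothed objective. A bound of a similar form appears in the streaming algorithm of Hajiaghayi et al. [11]. The new ingredient here is Lemma 4.2(b). Section 5 adapts the method of Chekuri et al. [5] for a matroid with additional linear constraints.

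## 3 Problem definition

**Submodularity.** Let $V$ be a set of $n$ items. For a set function $f$ we write $f(A\mid S)=f(A\cup S)-f(S)$. The function is *submodular* if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. All input functions are submodular and non-decreasing, satisfy $f(\emptyset)=0$, and are given by value oracles.

**Matroids.** A matroid is a non-empty family of *independent* sets that is closed under taking subsets, and in which an independent set can be extended by an element of any larger independent set. It is given by an independence oracle.

A *ranking* is a bijection $\pi:[n]\to V$, and $\pi[R]=\{\pi(t):t\in R\}$. By monotonicity, nothing is gained in the next problem by leaving a slot empty.

**Problem 3.1 (MSRA).** Given functions $f_1,\dots,f_m$ and sets $R_1,\dots,R_m\subseteq[n]$, find a ranking $\pi$ that maximizes $\sum_i f_i(\pi[R_i])$.

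**Problem 3.2 (MSR1).** Given functions $f_1,\dots,f_m$, budgets $k_1,\dots,k_m\in[n]$ and a matroid $\mathcal M$ on $V$, find a sequence $\pi$ of distinct items, forming an independent set, that maximizes $\sum_i f_i(\pi[1:k_i])$. Here $\pi[1:k]$ is the set of the first $k$ items, or of all items of $\pi$ if there are fewer.

We write $\mathrm{OPT}$ for the optimal value. An $\alpha$-approximation returns a solution of expected value at least $\mathrm{OPT}/\alpha$.

**Smoothing.** For $s\in(0,1]$, let $S(s)$ be the random subset that keeps each item of $S$ independently with probability $s$. Define $f^s(S)=\mathbb E\,f(S(s))$. Since $f^s(S)=\mathbb E\,f(S\cap V(s))$, this function is again non-decreasing and submodular. For an MSRA instance, let

$$
G_s(\pi)=\sum_i f_i^s(\pi[R_i]),\qquad
D_s(\pi)=\sum_i\sum_{v\in\pi[R_i]} f_i^s\bigl(v\mid \pi[R_i]-v\bigr).
$$

Then $G_1$ is the true objective, $G_s(\pi)$ is non-decreasing in $s$, and $0\le G_s(\pi)\le\mathrm{OPT}$. The following standard facts are proved in Appendix A.1.

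**Lemma 3.3.** Let $g=f^s$ and $S,O\subseteq V$.

(a) If sets $A_\mu\subseteq A$ with weights $w_\mu\ge0$ cover every item of $A$ with total weight 1, then $\sum_\mu w_\mu\, g(A_\mu\mid S)\ge g(A\mid S)$.

(b) $s\,(f(O)-g(S))\le g(O\setminus S\mid S)+\sum_{v\in O\cap S}g(v\mid S-v)$.

(c) For $v\in S$ and $B\subseteq S-v$, we have $g(v\mid S-v)\ge(1-s)^{|B|}\,g\bigl(v\mid (S-v)\setminus B\bigr)$.

(d) For $0\le\eta\le1-s$, we have $G_{s+\eta}(\pi)\ge G_s(\pi)+\frac{\eta}{s}D_s(\pi)-\frac12\eta^2n^2\,\mathrm{OPT}$.

## 4 MSR with availability

Our main result is the following.

**Theorem 4.1.** Let
$$
\beta=1-\frac{5+\sqrt5}{10}\Bigl(\frac95\Bigr)^{1/8}e^{-1/2}=0.5276\ldots
$$
For every $\varepsilon\in(0,1)$, a randomized algorithm running in time $m\,n^{O(1/\varepsilon)}$ returns, with probability at least $1-\varepsilon$, a ranking of value at least $(\beta-\varepsilon)\mathrm{OPT}$. In particular, MSRA has a polynomial-time $1.896$-approximation.

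The *rotation* on distinct slots $t_0,\dots,t_j$ moves the item in $t_h$ to $t_{h-1}$ for $h=1,\dots,j$, and moves the item in $t_0$ to $t_j$. We write $\mu\pi$ for the result of applying a rotation $\mu$ to $\pi$.

Fix an integer $L\ge2$ and an accuracy $\delta\in(0,1)$. A ranking is *stable at $s$* if no rotation on at most $L+1$ slots increases $G_s$ by more than $\delta\,\mathrm{OPT}/n$.

> **Algorithm 1.** Rotation search for MSRA, with parameters $L$, $\delta$, $s_0$
>
> 1. Let $K=\lceil n^2/\delta\rceil$ and $\eta=(1-s_0)/K$. Let $\pi$ be any ranking.
> 2. For $k=0,\dots,K-1$:
>    - set $s_k=s_0+k\eta$;
>    - apply rotations on at most $L+1$ slots that increase $G_{s_k}$, until $\pi$ is stable at $s_k$.
> 3. Return $\pi$.

Appendix A.2 implements the inner loop by sampling, without knowledge of $\mathrm{OPT}$. The analysis uses two properties of stable rankings. The first says that the algorithm starts from a good value. The second says that the value grows quickly with $s$.

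**Lemma 4.2.** Let $\pi$ be stable at $s\in(0,1)$.

(a) $s\,(\mathrm{OPT}-G_s(\pi))\le(1+1/L)\,G_s(\pi)+\delta\,\mathrm{OPT}$.

(b) Suppose that $\nu_1,\dots,\nu_L\ge0$ satisfy $\sum_j j\nu_j=1$ and
$$
\nu_\ell\ \ge\ s\sum_{j=\ell}^{L}(j-\ell+1)\,\nu_j\qquad\text{for all }2\le\ell\le L. \tag{4.1}
$$
Then
$$
s\,(\mathrm{OPT}-G_s(\pi))\le\Bigl(1+\sum_j\nu_j\Bigr)D_s(\pi)+\delta\,\mathrm{OPT}.
$$

The number $\nu_j$ is the weight of a move that sends $j$ items to their optimal slots. Longer moves make $\sum_j\nu_j$ smaller, and condition (4.1) limits how many of them we can afford. We first derive the theorem, and then prove the lemma.

*Proof of Theorem 4.1.* Take $L\ge4$, $\delta=1/L$ and $s_0=(3-\sqrt5)/2$. Let $\pi_k$ be the ranking at the end of iteration $k$. Put $y_k=1-G_{s_k}(\pi_k)/\mathrm{OPT}$ for $k<K$, and $y_K=1-G_1(\pi_{K-1})/\mathrm{OPT}$. We may assume $\mathrm{OPT}>0$. Lemma 4.2(a) gives

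$$
y_0\le\frac{1+2\delta}{1+s_0}. \tag{4.2}
$$

Next we choose the weights for $s\in[s_0,1)$. Let $z=1-\sqrt s$, so that $0<z<1/2$. Let $\nu_1=0$, and let $\nu_j$ be proportional to $z^j$ for $2\le j\le L$, normalized so that $\sum_j j\nu_j=1$. Condition (4.1) holds because

$$
\sum_{j\ge\ell}(j-\ell+1)\nu_j\le\nu_\ell\sum_{a\ge0}(a+1)z^a=\frac{\nu_\ell}{(1-z)^2}=\frac{\nu_\ell}{s}.
$$

With $M=L-1$, the formula for the mean of a truncated geometric distribution gives

$$
\frac1{\sum_j\nu_j}=\frac{\sum_{j=2}^L jz^j}{\sum_{j=2}^L z^j}=1+\frac1{\sqrt s}-\frac{Mz^M}{1-z^M}.
$$

The last term is at most $M/(2^M-1)\le2/M\le4/L$. Both the left side and $1+1/\sqrt s$ are at least 2, so their reciprocals differ by at most $1/L$. Hence

$$
1+\sum_j\nu_j\le c(s)+\delta,\qquad\text{where }c(s)=\frac{1+2\sqrt s}{1+\sqrt s}.
$$

Write $c_k=c(s_k)+\delta\ge1$. By Lemma 4.2(b),
$$
\frac{D_{s_k}(\pi_k)}{s_k\,\mathrm{OPT}}\ge \frac{y_k}{c_k}-\frac{\delta}{s_0}.
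$$
The inner loop never decreases the current objective, and $\eta n^2\le\delta$. Lemma 3.3(d) therefore yields

$$
y_{k+1}\le\Bigl(1-\frac\eta{c_k}\Bigr)y_k+\eta\Bigl(\frac\delta{s_0}+\frac\delta2\Bigr). \tag{4.3}
$$

Since $c$ is increasing and $1/c_k\ge1/c(s_k)-\delta$, we have $\sum_k\eta/c_k\ge I-\delta$, where $I=\int_{s_0}^1 ds/c(s)$. Substitute $s=u^2$, and note that $u_0=\sqrt{s_0}$ satisfies $u_0^2+u_0=1$ and $1+2u_0=\sqrt5$. This gives

$$
I=\Bigl[\frac{u^2+u}2-\frac14\ln(1+2u)\Bigr]_{u_0}^{1}=\frac12-\frac18\ln\frac95 .
$$

Thus $e^{-I}/(1+s_0)=1-\beta<1/2$. Combining (4.2), (4.3) and $s_0>1/3$, we obtain

$$
y_K\le(1-\beta)(1+2\delta)e^{\delta}+\tfrac72\delta\le1-\beta+6\delta,
$$

where we used $(1+2\delta)e^\delta\le1+4\delta$ for $\delta\le1/4$. Now choose $L=\lceil6/\varepsilon\rceil$. The running time and the success probability follow from Appendix A.2. Finally, $1/\beta<1.8953$. ∎

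Long rotations improve the constant, but they are not needed to get below 2.

**Remark 4.3.** With rotations on at most four slots, Algorithm 1 gives a $1.982$-approximation.

Indeed, take $L=3$, $s_0=\sqrt\delta$ and
$$
\nu_1=0,\qquad \nu_2=\frac{2s}{3+s},\qquad \nu_3=\frac{1-s}{3+s}.
$$
These weights satisfy (4.1), and $1+\sum_j\nu_j=(4+2s)/(3+s)$ is increasing in $s$. Use these values as $c_k$ in (4.3), together with $y_0\le1$. Then
$$
y_K\le\exp\Bigl(-\int_0^1\frac{3+s}{4+2s}\,ds\Bigr)+O(\sqrt\delta)=\sqrt{\frac{2}{3e}}+O(\sqrt\delta),
$$
and $1/\bigl(1-\sqrt{2/(3e)}\bigr)<1.982$.

It remains to prove the lemma.

*Proof of Lemma 4.2.* Let $\nu_1,\dots,\nu_L\ge0$ satisfy $\sum_j j\nu_j=1$. The first two steps are common to both parts.

**Step 1: the test rotations.** Let $\pi^*$ be optimal, and define the permutation $\sigma=\pi^{-1}\circ\pi^*$ of the slots. We write $u\oplus h$ for $\sigma^h(u)$. Thus $\pi^*$ puts the item $\pi(u\oplus1)$ in slot $u$.

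For each cycle of $\sigma$, of length $N$ say, we use the following rotations.

- For every slot $t$ of the cycle and every $j\le\min\{L,N-2\}$, we use the *partial* rotation on $t,t\oplus1,\dots,t\oplus j$, with weight $\nu_j$. We call $\pi(t)$ its *head* and the other $j$ items its *followers*.
- We use the *full* rotation on the whole cycle, with weight $\sum_{j\ge N-1}j\nu_j$. All of its items are followers. For $N=1$ it is the identity.

Every follower moves to its slot in $\pi^*$, and every item is a follower with total weight $\sum_j j\nu_j=1$. Every rotation of positive weight involves at most $L+1$ slots. The weights $w_\mu$ sum to at most $N$ on a cycle of length $N$, and hence to at most $n$ overall. By stability,

$$
\sum_\mu w_\mu\bigl(G_s(\mu\pi)-G_s(\pi)\bigr)\le\delta\,\mathrm{OPT}. \tag{4.4}
$$

**Step 2: the view of one demand.** Fix a demand $(f,R)$, and put $g=f^s$, $S=\pi[R]$ and $O=\pi^*[R]$. For $u\in R$, let $d_u=g(\pi(u)\mid S-\pi(u))$.

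Call a slot $u$ an *exit* if $u\in R$ and $\sigma^{-1}(u)\notin R$. Equivalently, $\pi(u)\in S\setminus O$.

Let $B_\mu$ be the set of items of $S$ that $\mu$ moves out of $R$. It consists of

- the followers that sit in exits, and
- the head $\pi(t)$, if $\mu$ is partial, $t\in R$ and $t\oplus j\notin R$.

The last condition is where we use the special form of the objective.

Let $A_\mu$ be the set of followers of $\mu$ that belong to $O\setminus S$. After the rotation the demand holds a superset of $(S\setminus B_\mu)\cup A_\mu$. By monotonicity and submodularity, the value of $g$ changes by at least
$$
g(A_\mu\mid S)-g(B_\mu\mid S\setminus B_\mu).
$$
By Lemma 3.3(a), $\sum_\mu w_\mu\, g(A_\mu\mid S)\ge g(O\setminus S\mid S)$. By Lemma 3.3(b), the weighted sum of the changes is then at least $s(f(O)-g(S))-\Lambda$, where

$$
\Lambda=\sum_\mu w_\mu\,g(B_\mu\mid S\setminus B_\mu)+\sum_{u\in R,\ u\text{ not an exit}}d_u .
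$$

The weights do not depend on the demand. Let $\Lambda_i$ be the value of $\Lambda$ for demand $i$. Summing over the demands and using (4.4), we get

$$
s\,(\mathrm{OPT}-G_s(\pi))\le\sum_i\Lambda_i+\delta\,\mathrm{OPT}. \tag{4.5}
$$

**Step 3: proof of (a).** Take $\nu_L=1/L$, and let the other weights be zero. Order $S$ arbitrarily, and let $m_v$ be the marginal value of $v$ under $g$ with respect to its predecessors. Then $\sum_{v\in S}m_v=g(S)$. By submodularity, $g(B\mid S\setminus B)\le\sum_{v\in B}m_v$ for every $B\subseteq S$, and in particular $d_u\le m_{\pi(u)}$.

Each item is a head with total weight at most $1/L$. In addition, an item in an exit is lost as a follower with total weight 1, while any other item of $S$ contributes one term $d_u$ to $\Lambda$. Hence $\Lambda\le(1+1/L)\,g(S)$, and (4.5) proves (a).

**Step 4: charging the losses.** We turn to (b). Fix $u\in R$. For $\ell\ge1$, let $x_\ell=1$ if $u\oplus\ell$ is an exit, and $x_\ell=0$ otherwise. This is defined for all $\ell$, by going around the cycle repeatedly. Note that $x_1=0$, because $u\in R$. Put

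$$
r_0=1,\qquad r_\ell=(1-s)^{-(x_1+\dots+x_\ell)}.
$$

The sequence $r_\ell$ is non-decreasing.

Consider a partial rotation $\mu$. Expand $g(B_\mu\mid S\setminus B_\mu)$ as a telescoping sum, by deleting the items of $B_\mu$ from $S$ in order from the last slot of the rotation to the first. Suppose that $\pi(u)\in B_\mu$ and that the last slot is $u\oplus\ell$. The items deleted before $\pi(u)$ are those in the exits among $u\oplus1,\dots,u\oplus\ell$. By Lemma 3.3(c), the term of $\pi(u)$ is at most $r_\ell\,d_u$.

Among the partial rotations with a given $j$, the item $\pi(u)$ is a follower once for each $\ell=0,\dots,j-1$. It is the head once, with $\ell=j$. So these rotations charge at most $\nu_j\chi_j d_u$ to $u$, where

$$
\chi_j=\mathbf 1[u\text{ is an exit}]\sum_{\ell<j}r_\ell+\mathbf 1[u\oplus j\notin R]\;r_j .
$$

For the full rotation, average the same expansion over the $N$ choices of the last slot. Only exits are charged, and an exit $u$ is charged at most

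$$
\sum_{j\ge N-1}\nu_j\Bigl(\frac jN\sum_{\ell<N}r_\ell\Bigr)d_u .
$$

The expression in parentheses is at most $\chi_j$. For $j\ge N$ this follows from the monotonicity of $r_\ell$. For $j=N-1$ we have $u\oplus j=\sigma^{-1}(u)\notin R$, so $\chi_j=\sum_{\ell<N}r_\ell$. In total, therefore, the rotations charge at most $\sum_j\nu_j\chi_jd_u$ to $u$.

If $u$ is not an exit, $\Lambda$ also contains the term $d_u$. This term is at most $d_u\sum_j\nu_j\sum_{\ell<j}r_\ell$, because $r_\ell\ge1$ and $\sum_j j\nu_j=1$. Moreover, exits lie in $R$, so $\mathbf 1[u\oplus j\notin R]\le1-x_j$. In both cases we conclude that

$$
\Lambda\le\sum_{u\in R}\kappa_u d_u,\qquad
\kappa_u=\sum_{j=1}^L\nu_j\Bigl(\sum_{\ell<j}r_\ell+(1-x_j)\,r_j\Bigr). \tag{4.6}
$$

**Step 5: exits pay for themselves.** An exit at distance $\ell$ from $u$ multiplies $r_\ell,r_{\ell+1},\dots$ by $1/(1-s)$. It also removes from (4.6) the head term of weight $\nu_\ell$. We show that the second effect compensates for the first.

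Set $\nu_0=0$, and define
$$
T_\ell=\sum_{j>\ell}\nu_j,\qquad Y_\ell=\sum_{j\ge\ell}(j-\ell+1)\nu_j .
$$
Then $Y_\ell=T_\ell+\nu_\ell+Y_{\ell+1}$ and $Y_{L+1}=0$. Collecting the terms of (4.6) by $\ell$ gives

$$
\begin{aligned}
\kappa_u&=T_0+\sum_{\ell=1}^Lr_\ell\bigl(T_\ell+(1-x_\ell)\nu_\ell\bigr)\\
&=Y_0-Y_1+\sum_{\ell=1}^L\Bigl(r_\ell\,(Y_\ell-x_\ell\nu_\ell)-r_\ell Y_{\ell+1}\Bigr).
\end{aligned}
$$

We claim that $r_\ell(Y_\ell-x_\ell\nu_\ell)\le r_{\ell-1}Y_\ell$. If $x_\ell=0$, the two sides are equal. If $x_\ell=1$, then $\ell\ge2$, and (4.1) gives
$$
r_\ell(Y_\ell-\nu_\ell)\le r_\ell(1-s)Y_\ell=r_{\ell-1}Y_\ell .
$$
The sum now telescopes, and

$$
\kappa_u\le Y_0=\sum_j(j+1)\nu_j=1+\sum_j\nu_j .
$$

Substituting this bound in (4.6) and then in (4.5) proves (b). ∎

## 5 MSR with a matroid constraint

When the demands read prefixes, the matroid that the reduction spends on the slots can be avoided altogether.

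**Theorem 5.1.** For every fixed $\varepsilon>0$, MSR1 has a randomized polynomial-time $(e/(e-1)+\varepsilon)$-approximation.

This is optimal. With a single demand and a matroid in which every set is independent, MSR1 is submodular maximization under a cardinality constraint, where $e/(e-1)$ cannot be improved [6, 14].

We use two known results. Let $\varphi$ be non-decreasing and submodular with $\varphi(\emptyset)=0$. Its multilinear extension $\Phi(x)$ is the expected value of $\varphi$ on a set that contains each element $a$ independently with probability $x_a$. It is concave along non-negative directions.

- **Continuous greedy** [3, 5]. Let $Q$ be a down-closed polytope in the unit cube over which linear functions can be maximized in polynomial time. For fixed $\delta>0$, one can find in polynomial time a point $x\in Q$ with $\mathbb E\,\Phi(x)\ge(1-1/e-\delta)\max\{\varphi(Z):\mathbf 1_Z\in Q\}$.
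- **Swap rounding** [5]. A point $y$ of a matroid polytope can be rounded in polynomial time to an independent set $Z$ with $\mathbb E\,\varphi(Z)\ge\Phi(y)$. Moreover, for every set $F$, every $b\ge\sum_{a\in F}y_a$ and every $\lambda>0$,
$$\Pr\bigl[|Z\cap F|\ge b+\lambda\bigr]\le\exp\bigl(-\lambda^2/(2b+\lambda)\bigr).$$

*Proof of Theorem 5.1.* As in [17], we work on the set of pairs $E=V\times[n]$, and we call $t$ the rank of the pair $(v,t)$. Let $E_k$ be the set of pairs of rank at most $k$. The function
$$
h(Z)=\sum_i f_i\bigl(\{v:(v,t)\in Z\cap E_{k_i}\text{ for some }t\}\bigr)
$$
is non-decreasing and submodular. The sets of pairs whose items are distinct and independent in $\mathcal M$ form a matroid $\mathcal M'$, obtained by replacing each item with $n$ parallel copies.

**From pairs to a sequence.** For $U\in\mathcal M'$, define the *excess*
$$
\mathrm{ex}(U)=\max_{0\le k\le n}\bigl(|U\cap E_k|-k\bigr)\ge0 .
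$$
Sort $U$ by rank and delete its first $\mathrm{ex}(U)$ pairs. Every remaining pair now has a position no larger than its rank. Each deletion costs at most $\mathrm{OPT}$, because the deleted item alone is a feasible sequence. So we obtain a feasible sequence of value at least

$$
h(U)-\mathrm{ex}(U)\,\mathrm{OPT}. \tag{5.1}
$$

**The first slots.** Let $1/\delta\ge2$ be an integer. Let $C$ be the least multiple of $1/\delta$ with $C\ge3\delta^{-2}\ln(9\delta^{-4})$. We try all sequences of length at most $C$, so we may assume that an optimal sequence is longer than $C$.

Write this sequence as a set $O$ of pairs, and let $O'=O\setminus E_C$. Assign to each pair of $O$ its marginal value with respect to the earlier pairs. Among the first $C$ pairs, discard the $\delta C$ with the smallest values, and let $P$ be the set of the other $(1-\delta)C$. By submodularity,
$$
h(P\cup O')\ge(1-\delta)\mathrm{OPT}.
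$$
The algorithm tries all of the at most $(n+1)^C$ candidates for $P$ and keeps the best result.

**The remaining slots.** Let $Q$ be the set of points $x$ in the polytope of the contracted matroid $\mathcal M'/P$ that vanish on $E_C$ and satisfy
$$
\sum_{a\in E_k}x_a\le k-C\qquad\text{for all }k>C .
$$
This polytope is down-closed, has a polynomial-time separation oracle, and contains $\mathbf 1_{O'}$. Run continuous greedy on $\varphi=h(\cdot\mid P)$ over $Q$, and apply swap rounding in $\mathcal M'/P$ to $y=(1-\delta)x$. The resulting set $Z$ satisfies

$$
\begin{aligned}
\mathbb E\,h(P\cup Z)&\ge h(P)+(1-\delta)(1-1/e-\delta)\,h(O'\mid P)\\
&\ge(1-1/e-3\delta)\,\mathrm{OPT}.
\end{aligned} \tag{5.2}
$$

**The excess is small.** Values $k\le C$ create no excess, since $Z$ avoids $E_C$ and the pairs of $P$ have distinct ranks. For $k>C$, let $b=(1-\delta)(k-C)$. This is an upper bound on $\sum_{a\in E_k}y_a$, and $k-|P|=b+\delta k$.

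For an integer $j\ge1$, apply the tail bound with $\lambda=\delta k+j$. Since $b\le k$, we have $\lambda/(2b+\lambda)\ge\delta/3$. Therefore
$$
\Pr\bigl[|(P\cup Z)\cap E_k|-k\ge j\bigr]\le e^{-\delta(\delta k+j)/3}.
$$
Summing over $j$ and $k$,

$$
\mathbb E\,\mathrm{ex}(P\cup Z)\le\sum_{k>C}\sum_{j\ge1}e^{-\delta(\delta k+j)/3}\le\frac9{\delta^3}\,e^{-\delta^2C/3}\le\delta .
$$

By (5.1) and (5.2), the output has expected value at least $(1-1/e-4\delta)\mathrm{OPT}$. Taking $\delta$ small enough proves the theorem. ∎

## 6 Conclusions

We showed that the reduction of ranking to two matroids gives away a substantial part of the approximation ratio. With arbitrary availability, the indifference of a demand to positions within its own slots lowers the ratio from $2+\varepsilon$ to $1.896$. With prefix budgets and one matroid, ranking has the same optimal ratio as subset selection.

We have not determined the optimal ratio of MSRA, which lies between $e/(e-1)$ and $1.896$. We also give no improvement when arbitrary availability and a matroid are present together. In that case a follower may have to leave the ranking altogether, and Step 2 of the proof of Lemma 4.2 no longer applies as written. Finally, our algorithms are offline, their running times are large polynomials, and we have not evaluated them experimentally.

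## A Appendix

### A.1 Proof of Lemma 3.3

For $v\notin T$ we have

$$
g(v\mid T)=s\,\mathbb E\,f(v\mid T(s)). \tag{A.1}
$$

(a) Order $A$, and let $m_v$ be the marginal value of $v$ with respect to $S$ and the predecessors of $v$. By submodularity, $g(A_\mu\mid S)\ge\sum_{v\in A_\mu}m_v$. The weighted sum of the right sides is $\sum_{v\in A}m_v=g(A\mid S)$. The same argument applies to any non-decreasing submodular function.

(b) Let $X=S(s)$ and $A=O\setminus S$. By monotonicity and submodularity,
$$
f(O)-f(X)\le f(A\mid X)+\sum_{v\in O\cap S}f(v\mid X).
$$
Apply (a) to $f$, giving each $A'\subseteq A$ the weight $\Pr[A(s)=A']/s$. This shows that
$$
s\,\mathbb E\,f(A\mid X)\le\mathbb E\,f(A(s)\mid X)=g(A\mid S).
$$
For $v\in S$, equation (A.1) gives $s\,\mathbb E\,f(v\mid X)\le s\,\mathbb E\,f(v\mid X-v)=g(v\mid S-v)$. Multiply the first inequality by $s$ and take expectations.

(c) Use (A.1) with $T=S-v$. With probability $(1-s)^{|B|}$, no item of $B$ is kept. On this event, $T(s)$ is distributed as $(T\setminus B)(s)$. Outside this event, the marginal value is non-negative.

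(d) The function $s\mapsto f^s(S)$ is a polynomial with derivative
$$
\sum_{v\in S}\mathbb E\,f\bigl(v\mid(S-v)(s)\bigr)=\frac1s\sum_{v\in S}g(v\mid S-v).
$$
Its second derivative is the sum, over ordered pairs of distinct $u,v\in S$, of $\mathbb E\,[f(v\mid X+u)-f(v\mid X)]$ with $X=(S-u-v)(s)$. Each term is at least $-f(S)$. Summing over the demands, the first derivative of $G_s(\pi)$ is $D_s(\pi)/s$, and the second derivative is at least $-n^2G_1(\pi)\ge-n^2\mathrm{OPT}$. Taylor's theorem completes the proof. ∎

### A.2 Running time of Algorithm 1

Let
$$
W=\max_{v,t}\sum_{i:\,t\in R_i}f_i(\{v\}).
$$
Then $W\le\mathrm{OPT}\le nW$. If $W=0$, every ranking is optimal. Otherwise put $\theta=\delta W/(2n)$.

We estimate $G_s(\pi)$ by averaging $\sum_i f_i(\pi[R_i]\cap V(s))$ over $q$ independent samples of $V(s)$. Every sample lies in $[0,nW]$. By Hoeffding's inequality, the error exceeds $\theta/4$ with probability at most $2\exp(-q\delta^2/(32n^4))$.

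A *scan* computes fresh estimates for $\pi$ and for all of the $n^{O(L)}$ rankings obtained by a rotation on at most $L+1$ slots. If some estimate exceeds that of $\pi$ by more than $\theta$, the corresponding rotation is applied and a new scan begins. Otherwise the inner loop ends.

Suppose that all errors are at most $\theta/4$. When the inner loop ends, no rotation gains more than $3\theta/2\le\delta\,\mathrm{OPT}/n$, so $\pi$ is stable. Every applied rotation gains more than $\theta/2$, and increasing $s$ never decreases $G_s(\pi)$. Hence at most $2nW/\theta=4n^2/\delta$ rotations are applied in the whole run.

We stop the algorithm after $K+\lceil4n^2/\delta\rceil$ scans in any case. By a union bound, $q=O\bigl(n^4\delta^{-2}L\log(n/(\delta\varepsilon))\bigr)$ samples keep all errors within $\theta/4$ with probability at least $1-\varepsilon$. The total number of arithmetic operations and oracle calls is $m\,n^{O(L)}\,\mathrm{poly}(1/\delta,\log(1/\varepsilon))$. ∎
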